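\documentclass[a4paper]{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\Def}{\mathcal{A}}
\newcommand{\Test}{\mathcal{D}}
\newcommand{\BL}[1]{\left\|#1\right\|_{*}}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title[Stability of the transport density]
{Physarum Dynamics and Sharp Stability for the Optimal Transport Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density of the $L^1$ optimal transport problem is the only minimizer
of the Lyapunov functional of the Dynamic Monge--Kantorovich equations.
We prove a sharp quantitative form of this fact in every dimension. A
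measure whose Lyapunov functional is within $\delta$ of the minimum lies
within $C\inf_\rho(\delta/\rho+\omega(\rho))$ of the transport density in
the bounded Lipschitz norm, where $\omega$ is the $L^1$ modulus of
continuity of the forcing. For a forcing of bounded variation the bound
is $C\sqrt\delta$, and no nonzero forcing allows a better exponent.
H\"older dependence of the density on the data follows. We then consider
Physarum Dynamics discretized by finite elements and backward Euler. The
scheme is uniquely solvable for arbitrary time steps, and for a forcing of
bounded variation its distance from the continuous transport density at
time $t$ is $O(h^{1/2}+t^{-1/2})$. An explicit checkerboard equilibrium
shows that $h^{1/2}$ is optimal.
\end{abstract}

\maketitle

\section{Introduction}

The slime mold \emph{Physarum polycephalum} thickens the tubes that carry
a large flow and lets the others shrink. Tero, Kobayashi and
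Nakagaki~\cite{TKN} turned this rule into a system of differential
equations on a graph, now called \emph{Physarum Dynamics}. It solves
shortest path and transshipment problems~\cite{BMV} and, for a general
matrix, the Basis Pursuit problem~\cite{SV}. Its continuous counterpart is
the \emph{Dynamic Monge--Kantorovich} (DMK) model of Facca, Cardin and
Putti~\cite{FCP1}. For a forcing $f$ of zero mean on a convex domain
$\Omega$, it reads
\begin{subequations}\label{eq:dmk}
\begin{align}
 &-\Div(\mu\nabla u)=f,\\
 &\partial_t\mu=\mu|\nabla u|-\mu,\qquad \mu(0)=\mu^0>0,
\end{align}
\end{subequations}
with zero Neumann conditions. The model is designed to compute the
\emph{transport density} $\mu^*$, which measures how much mass passes
through each point when $f^+$ is moved optimally onto $f^-$ with Euclidean
cost~\cite{EG}.

System~\eqref{eq:dmk} has a Lyapunov functional $\Lyap$ whose only
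minimizer is $\mu^*$~\cite{FDCP}. In~\cite{FCP2}, Facca, Cardin and Putti
related the finite element version of~\eqref{eq:dmk} to Physarum Dynamics
for Basis Pursuit. They proposed to integrate it by backward Euler,
doubling the time step as equilibrium is approached, and they left the
study of error estimators for later work. Related implicit schemes perform
well on graphs~\cite{FB}, and Piazzon, Facca and Putti~\cite{PFP} proved
convergence of a finite element gradient flow method. Other
discretizations are analyzed in~\cite{BP,BS}. To our knowledge, no rate of
convergence of the density is known for any of these methods.

The obstacle lies in the transport problem itself. Numerical methods
control the excess $\Lyap(\mu)-\min\Lyap$, and the underlying problem is
not strictly convex. The uniqueness of $\mu^*$ is a theorem of Feldman and
McCann~\cite{FM} and Ambrosio~\cite{Amb}, see also~\cite{San09}. Their
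proofs rest on a decomposition into transport rays, which approximate
minimizers need not respect. Quantitative stability is known for the
quadratic cost~\cite{Gig,Ber,DM} and for the costs $|x-y|^p$ with
$p>1$~\cite{MT}. These results concern the optimal map and the potential,
and for $p=1$ neither is unique in general.

Our first goal is to bound the distance from $\mu^*$ by the excess of
$\Lyap$. Theorem~\ref{th:main} does so for every integrable forcing, with
no assumption on the rays or on the potential. For $f$ of bounded
variation and $\mu$ in a sublevel set of $\Lyap$, it gives
\[
 \BL{\mu-\mu^*}^2\le C\,\bigl(\Lyap(\mu)-\Lyap(\mu^*)\bigr),
\]
where $\BL{\cdot}$ is the bounded Lipschitz norm. The proof does not use
rays, and it contains a short new proof of uniqueness.
Theorem~\ref{th:sing} gives the same exponent for a bounded source and an
arbitrary sink with disjoint supports. The exponents are optimal.

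Our second goal is an error estimate for the implicit scheme
of~\cite{FCP2}, measured against the continuous solution.
Theorem~\ref{th:fem} holds for all time steps and all shape-regular
meshes, and its order in the mesh size is optimal.

Section~\ref{sec:setting} fixes the setting and collects known facts.
Section~\ref{sec:stab} contains the stability estimates and the examples
showing their optimality. The discretization is studied in
Section~\ref{sec:num}.

\section{From Physarum Dynamics to the transport density}
\label{sec:setting}

Let $\Omega\subset\R^d$, $d\ge2$, be open, bounded and convex. After
scaling and translating, it contains the origin and has diameter at most
one. The forcing $f$ is a signed measure on $\Om$ with zero mass and total
variation $\|f\|_1$. When $f$ is a function, it is extended by zero to
$\R^d$. Unless stated otherwise, constants $C$ depend only on $d$.

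A vector measure $v$ on $\Om$ is an \emph{admissible flux} if
\[
 \int\nabla\chi\cdot dv=\int\chi\,df\qquad\text{for all }\chi\in C^1(\R^d).
\]
For a finite nonnegative measure $\mu$ on $\Om$, the Lyapunov functional
is
\begin{equation}\label{eq:lyap}
 \Lyap(\mu)=\sup_{\chi\in C^1(\R^d)}
 \Bigl\{\int\chi\,df-\frac12\int|\nabla\chi|^2d\mu\Bigr\}+\frac12\mu(\Om).
\end{equation}
Distances between measures are taken in the norm
\[
 \BL{\sigma}=\sup\Bigl\{\int\zeta\,d\sigma:\ |\zeta|\le1,\
 \operatorname{Lip}\zeta\le1\Bigr\},
\]
summed over the components for vector measures. We use the following
classical facts. See~\cite[Chapters 3 and 4]{San15}, and
\cite{FM,Amb,DP,San09} for the last one.

\begin{Prop}\label{pr:known}
The following three values coincide, and we denote them by $W=W(f)$:
\[
 \max_{\operatorname{Lip}u\le1}\int u\,df
 =\min_{v\ \mathrm{admissible}}|v|(\Om)
 =\min_{\gamma}\int|x-y|\,d\gamma .
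\]
Here $\gamma$ ranges over the plans with marginals $f^+$ and $f^-$. If
$\gamma$ is optimal, the superposition with weight $\gamma$ of the
segments oriented from $y$ to $x$ is an optimal flux. Its variation
measure is the superposition of their length measures. If
$f\in L^p(\Omega)$ with $1\le p\le\infty$, the optimal flux $v^*$ is
unique and $\mu^*:=|v^*|$ belongs to $L^p(\Omega)$.
\end{Prop}

Note that $W\le\|f\|_1$. If $v$ is admissible and $|v|\le\mu$, then
$\int\chi\,df\le\int|\nabla\chi|\,d\mu$, and therefore
\begin{equation}\label{eq:dom}
 \Lyap(\mu)\le\mu(\Om).
\end{equation}
The converse passage, from densities to fluxes, is the duality used
in~\cite{BBS,FDCP}. We need it in the following form.

\begin{Lemma}\label{le:flux}
If $\Lyap(\mu)<\infty$, there is an admissible flux $v$ with
$|v|(\Om)\le\Lyap(\mu)$ such that, for all $\rho>0$,
\begin{equation}\label{eq:flux}
 \BL{\mu-|v|}\le\rho\,\Lyap(\mu)+\frac{\Lyap(\mu)-|v|(\Om)}{\rho}.
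\end{equation}
\end{Lemma}

\begin{proof}
The supremum in~\eqref{eq:lyap} is half the squared norm of the functional
$\nabla\chi\mapsto\int\chi\,df$ on a subspace of $L^2(\mu;\R^d)$. Let
$\xi$ be its Riesz representative in the closure of that subspace. Then
$v=\xi\mu$ is admissible and
\[
 \Lyap(\mu)=\frac12\int(|\xi|^2+1)\,d\mu
 =|v|(\Om)+\frac12\int(|\xi|-1)^2d\mu .
\]
Now integrate $\bigl||\xi|-1\bigr|\le\rho/2+(|\xi|-1)^2/(2\rho)$ against
$\mu$.
\end{proof}

In particular $\min\Lyap=W$, and the minimizers of $\Lyap$ are the
variation measures of the optimal fluxes.

\section{From the Lyapunov functional to stability}
\label{sec:stab}

\subsection{Integrable forcing}

For $f\in L^1(\Omega)$ define
\[
 \omega(\rho)=\sup_{|z|\le\rho}\|f(\cdot+z)-f\|_{L^1(\R^d)} .
\]
Our main result is the following.

\begin{Theo}\label{th:main}
Let $f\in L^1(\Omega)$ and $\delta\ge0$. Let $\mu$ be a nonnegative
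measure with $\Lyap(\mu)\le W+\delta$, and let $v$ be an admissible flux
with $|v|(\Om)\le W+\delta$. Then
\begin{equation}\label{eq:main}
 \BL{\mu-\mu^*}+\BL{v-v^*}\le
 C\inf_{0<\rho\le1}\Bigl(\frac\delta\rho+\omega(\rho)\Bigr).
\end{equation}
Moreover, the left-hand side is at most
\begin{enumerate}[\rm(a)]
\item $C(\sqrt{V\delta}+\delta)$, if $f\in BV(\R^d)$ and $V=|Df|(\R^d)$;
\item $C\delta^{\alpha/(1+\alpha)}$, if $\omega(\rho)\le\rho^\alpha$ for
 all $\rho$, with $0<\alpha\le1$, and $\delta\le1$;
\item $C/|\log\delta|$, if $\|f\|_{L^2}\le1$ and $0<\delta\le1/2$.
\end{enumerate}
\end{Theo}

By~\eqref{eq:dom}, one may take $\mu=|v|$. This yields stability with
respect to the data, where the perturbed forcing may be an arbitrary
measure.

\begin{Corollary}\label{co:data}
Let $f\in L^1(\Omega)$, let $g$ be any signed measure on $\Om$ with zero
mass, and let $v_g$ be any optimal flux for $g$. Then
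$\BL{|v_g|-\mu^*}+\BL{v_g-v^*}$ satisfies the bounds of
Theorem~\ref{th:main} with $\delta=2W(f-g)$.
\end{Corollary}

\begin{proof}
Add to $v_g$ an optimal flux for $f-g$, whose mass is $\delta/2$. The sum
is admissible for $f$ and has mass at most $W(g)+\delta/2\le W(f)+\delta$.
The addition changes $v_g$ and $|v_g|$ by at most $\delta/2$ in total
variation.
\end{proof}

\begin{Remark}
For every $1$-Lipschitz $u$, the duality gap $|v|(\Om)-\int u\,df$ is a
valid choice of $\delta$. It is therefore an a posteriori estimator for
the density and the flux, in addition to the cost.
\end{Remark}

The idea of the proof is as follows. A nearly optimal flux is nearly
parallel to the gradient $E$ of a mollified potential, and $E$ is nearly
constant along it. Hence integrating a test function along straight lines
with direction $E$ produces an approximate primitive along the flux. The
divergence constraint then expresses the integral of the test function in
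terms of $f$ alone. Two ingredients have precedents. Comparing a potential
with its translates is used in weak KAM theory~\cite{EGo} and in
regularity by duality~\cite{San18}. Treating the direction as an
independent variable is the kinetic point of view on the eikonal
equation~\cite{JOP}.

Fix a maximizer $u$ in Proposition~\ref{pr:known}, defined and
$1$-Lipschitz on $\R^d$, with $u(0)=0$. We truncate it between
$\pm(2-|x|)_+$, which does not change it on $\Om$. Let
\[
 \eta(z)=c_d\exp\bigl(-\sqrt{1+|z|^2}\,\bigr),\qquad\int\eta=1,\qquad
 \eta_\rho(z)=\rho^{-d}\eta(z/\rho).
\]
This kernel is chosen because $|\nabla\eta|\le\eta$ and
$|D^2\eta|\le C\eta$. For $\rho>0$ and a unit vector $e$, put
\begin{gather*}
 u_\rho=\eta_\rho*u,\qquad E=\nabla u_\rho,\qquad a(x,e)=1-e\cdot E(x),\\
 q(\rho)=\int(u-u_\rho)f,\qquad
 \kappa(\rho)=\frac{q(\rho)}{\rho}+\rho\|f\|_1 .
\end{gather*}
Since $u_\rho$ is $1$-Lipschitz, both $a$ and $q$ are nonnegative. We need
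three lemmas.

\begin{Lemma}\label{le:field}
For all $x,x'\in\R^d$ and all unit vectors $e$,
\begin{gather}
 |DE(x)\,e|\le\frac{a(x,e)}{\rho},\qquad
 a(x',e)\le\exp\Bigl(\frac{|x-x'|}{\rho}\Bigr)a(x,e),\label{eq:harnack}\\
 |E(x)-e|+\rho|DE(x)|+\rho^2|D^2E(x)|\le C\sqrt{a(x,e)}.\label{eq:sqrt}
\end{gather}
\end{Lemma}

\begin{proof}
We have $a(\cdot,e)=\eta_\rho*(1-e\cdot\nabla u)$, where
$1-e\cdot\nabla u\ge0$. Hence $|\nabla_xa|\le a/\rho$. Since $DE$ is
symmetric, $DE\,e=-\nabla_xa$, and~\eqref{eq:harnack} follows. For
$j=0,1,2$ we have $D^j(E-e)=D^j\eta_\rho*(\nabla u-e)$, so
\[
 \rho^j|D^j(E-e)|\le C\,\eta_\rho*|\nabla u-e|
 \le C\bigl(\eta_\rho*|\nabla u-e|^2\bigr)^{1/2}.
\]
Finally, $|\nabla u|\le1$ implies $|\nabla u-e|^2\le2(1-e\cdot\nabla u)$.
\end{proof}

The first bound in~\eqref{eq:harnack} is linear in $a$, whereas the full
derivative $DE$ is only bounded by $C\sqrt a/\rho$. The whole argument
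depends on this gain.

\begin{Lemma}\label{le:kappa}
For $0<\rho\le1$ we have $\kappa(\rho)\le C\omega(\rho)$. If
$\|f\|_{L^2}\le1$ and $0<\varepsilon\le1/2$, there is
$\rho\in[\varepsilon^{1/2},\varepsilon^{1/4}]$ with
$\kappa(\rho)\le C/|\log\varepsilon|$.
\end{Lemma}

\begin{proof}
The modulus $\omega$ is subadditive, so
$\omega(\lambda\rho)\le(1+\lambda)\omega(\rho)$. As $\eta$ is even,
\begin{align*}
 q(\rho)&=\frac12\iint\eta_\rho(z)\bigl(u(x+z)-u(x)\bigr)
 \bigl(f(x+z)-f(x)\bigr)\,dx\,dz\\
 &\le\frac12\int\eta_\rho(z)\,|z|\,\omega(|z|)\,dz\le C\rho\,\omega(\rho).
\end{align*}
The sets $\Omega$ and $\Omega+z$ are disjoint for $|z|=1$. Thus
$2\|f\|_1=\omega(1)\le2\omega(\rho)/\rho$, which completes the proof of
the first claim.

Since $\eta$ is even and has a finite second moment, the Fourier
multiplier of $u\mapsto u-u_\rho$ is bounded by $C\min(1,\rho^2|y|^2)$.
Plancherel's theorem gives
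\[
 \int_0^\infty\frac{q(\rho)}{\rho}\,\frac{d\rho}{\rho}
 \le C\int|y|\,|\hat u(y)|\,|\hat f(y)|\,dy
 \le C\|\nabla u\|_{L^2}\|f\|_{L^2}\le C .
\]
The interval $[\varepsilon^{1/2},\varepsilon^{1/4}]$ has measure
$|\log\varepsilon|/4$ for $d\rho/\rho$. It therefore contains a point with
$q(\rho)/\rho\le C/|\log\varepsilon|$. At that point we also have
$\rho\|f\|_1\le C\varepsilon^{1/4}\le C/|\log\varepsilon|$.
\end{proof}

From now on $0<\rho\le1$. Let $\Test_\rho$ be the set of functions
$\varphi(x,p)$ of the form $\zeta(x)$ or $\zeta(x)p_i$, where $\zeta$ is
smooth, vanishes for $|x|\ge3$, and satisfies
\[
 |\zeta|\le1,\qquad|\nabla\zeta|\le1,\qquad|D^2\zeta|\le C/\rho .
\]
Every function allowed in the definition of $\BL{\cdot}$ is within $\rho$
of such a $\zeta$ on $\Om$. To see this, extend it to $\R^d$, truncate it
between $\pm\min(1,(2-|x|)_+)$, and convolve it with a standard mollifier
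of radius $\rho$. For a vector measure with polar decomposition
$v=e\,|v|$, write
\[
 \langle v,\varphi\rangle=\int\varphi(x,e(x))\,d|v|,\qquad
 \Def(v)=\int a(x,e(x))\,d|v|=|v|(\Om)-\int\nabla u_\rho\cdot dv .
\]
The approximation above shows that
\begin{equation}\label{eq:norm}
 \BL{|v|-\mu^*}+\BL{v-v^*}\le C\rho\bigl(|v|(\Om)+W\bigr)
 +C\sup_{\varphi\in\Test_\rho}
 |\langle v,\varphi\rangle-\langle v^*,\varphi\rangle| .
\end{equation}

\begin{Lemma}\label{le:primitive}
For $\varphi\in\Test_\rho$ define the smooth function
\[
 \psi(x)=\int_0^4\varphi\bigl(x-rE(x),E(x)\bigr)\,dr .
\]
Then $|\nabla\psi|\le C/\rho$. For all $x\in\Om$ and all unit vectors $e$,
\begin{equation}\label{eq:primitive}
 |e\cdot\nabla\psi(x)-\varphi(x,e)|+\rho^2|D^2\psi(x)|
 \le C\Bigl(\rho+\frac{a(x,e)}{\rho}\Bigr).
\end{equation}
\end{Lemma}

\begin{proof}
For $|p|\le1$ we have $|\nabla_x\varphi|\le1$ and $|\nabla_p\varphi|\le1$.
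Evaluating these gradients at $(x-rE,E)$, we find
\[
 e\cdot\nabla\psi=\int_0^4\nabla_x\varphi\cdot E\,dr
 +\int_0^4\Bigl(\nabla_x\varphi\cdot(e-E)
 +(\nabla_p\varphi-r\nabla_x\varphi)\cdot DE\,e\Bigr)dr .
\]
The first integral equals $\varphi(x,E)-\varphi(x-4E,E)$. Since
$|x-4e|\ge3$, we have $\varphi(x-4e,E)=0$. The first integral thus differs
from $\varphi(x,e)$ by at most $5|e-E|$. By Lemma~\ref{le:field},
\[
 |e\cdot\nabla\psi-\varphi(x,e)|\le9|e-E|+12|DE\,e|
 \le C\sqrt a+12\,a/\rho .
\]
The chain rule, \eqref{eq:sqrt} and $a\le2$ give
$|\nabla\psi|\le C(1+|DE|)\le C/\rho$ and
\[
 \rho^2|D^2\psi|\le C\rho(1+|DE|)^2+C\rho^2|D^2E|
 \le C\bigl(\rho+a/\rho+\sqrt a\bigr).
\]
It remains to use $\sqrt a\le\rho+a/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Testing the admissibility of $v$ with $u_\rho$ gives
\[
 \Def(v)=|v|(\Om)-W+q(\rho)\le\delta+\rho\kappa(\rho).
\]
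Testing it with $\psi$, and using~\eqref{eq:primitive} and
$\rho W\le\kappa(\rho)$, we obtain
\begin{equation}\label{eq:master}
 \Bigl|\langle v,\varphi\rangle-\int\psi f\Bigr|
 \le C\Bigl(\rho|v|(\Om)+\frac{\Def(v)}{\rho}\Bigr)
 \le C\Bigl(\frac\delta\rho+\kappa(\rho)\Bigr).
\end{equation}
The number $\int\psi f$ does not depend on $v$, and~\eqref{eq:master} also
holds for $v^*$. By~\eqref{eq:norm},
\[
 \BL{|v|-\mu^*}+\BL{v-v^*}\le C\bigl(\delta/\rho+\kappa(\rho)\bigr).
\]
To treat $\mu$, apply this estimate to the flux given by
Lemma~\ref{le:flux}. Its mass lies between $W$ and $W+\delta$, so the
right-hand side of~\eqref{eq:flux} is at most
$\kappa(\rho)+2\delta/\rho$. Hence $\BL{\mu-\mu^*}$ satisfies the same
bound.

The first part of Lemma~\ref{le:kappa} now gives~\eqref{eq:main}, and the
second, with $\varepsilon=\delta$, gives (c). Claims (a) and (b) follow by
minimizing in $\rho$, using $\omega(\rho)\le V\rho$ for (a).
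\end{proof}

\begin{Remark}
The proof used only that $v^*$ is some optimal flux. Since
$\omega(\rho)\to0$ for every $f\in L^1$, the case $\delta=0$ reproves the
uniqueness theorem of~\cite{FM,Amb} for integrable forcing.
\end{Remark}

\subsection{Singular sinks}

Uniqueness can fail when both $f^+$ and $f^-$ have atoms. One of them may
nevertheless be singular, as in semi-discrete transport. If the supports
are disjoint, the other needs no smoothness.

\begin{Theo}\label{th:sing}
Suppose that $f^+$ has a density bounded by $\Lambda$, that $f^-$ is an
arbitrary nonnegative measure of the same mass, and that their supports
are at distance at least $2r>0$. Then $\Lyap$ has a unique minimizer
$\mu^*$, and $\Lyap(\mu)\le W+\delta$ implies
\[
 \BL{\mu-\mu^*}\le C(d,r,\Lambda)\,(\sqrt\delta+\delta).
\]
\end{Theo}

Here many rays can end at one sink, so we cannot prolong them as straight
lines. We prolong them by a gradient flow, along which they merge. These
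curves are generalized characteristics in the sense of~\cite{AC}.

\begin{proof}
Constants in this proof depend on $d,r,\Lambda$. Let $X$ and $Y$ be the
supports of $f^+$ and $f^-$. We may assume that they are nonempty, so that
$r\le1/2$. Replacing an optimal potential $u$ by
$\min_{y\in Y}(u(y)+|\cdot-y|)$ does not decrease it and does not change
it on $Y$. We can therefore assume that $u$ has this form and that
$\min_Yu=0$. Then $u\ge0$ everywhere and $u\le1$ on $\Om$.

Fix $\zeta:\R^d\to\R$ with $|\zeta|\le1$ and $\operatorname{Lip}\zeta\le1$.
Let $\Phi(x,y)$ be the integral of $\zeta$ over the segment $[x,y]$ with
respect to length. For $(x,y)\in X\times Y$ put
\[
 s(x,y)=|x-y|-u(x)+u(y)\in[0,2],\qquad e_{xy}=\frac{x-y}{|x-y|}.
\]
Let $k(z)=|z|$ for $|z|\ge r$ and $k(z)=(|z|^2+r^2)/(2r)$ otherwise. Then
$k(z)\ge|z|$, $|\nabla k|\le1$, and $\nabla k$ is $(1/r)$-Lipschitz.

\smallskip
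\emph{Step 1: a primitive on the side of the sinks.}
Define $\tilde u(z)=\max_{x\in X}(u(x)-k(z-x))$. Then $\tilde u\le u$, and
$\tilde u+|z|^2/(2r)$ is convex. By the theory of Lipschitz perturbations
of maximal monotone operators~\cite[Chapter III]{Bre}, the inclusion
$-Z'\in\partial\tilde u(Z)$ generates a semigroup $(Z_\tau)_{\tau\ge0}$ on
$\R^d$ with $\operatorname{Lip}Z_\tau\le\exp(\tau/r)$. Here
$\xi\in\partial\tilde u(z)$ means that
\begin{equation}\label{eq:subdiff}
 \tilde u(z')\ge\tilde u(z)+\xi\cdot(z'-z)-|z'-z|^2/(2r)
 \qquad\text{for all }z'.
\end{equation}
The function
\[
 \psi(z)=\int_0^{u(z)}\zeta(Z_\tau(z))\,d\tau
\]
is $C$-Lipschitz on $\{u\le2\}$.

Fix $(x,y)\in X\times Y$ and write $s=s(x,y)$, $e=e_{xy}$, $p=x-re$ and
$\ell=|x-y|-r$. For $0\le\tau\le\ell$, the point $p_\tau=p-\tau e$
satisfies
\[
 u(x)-|p_\tau-x|=u(y)+|p_\tau-y|-s\ge\tilde u(p_\tau)-s .
\]
Expanding $k$ at $p_\tau-x$, where its gradient is $-e$, we get
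\[
 \tilde u(z)\ge\tilde u(p_\tau)-s+e\cdot(z-p_\tau)-|z-p_\tau|^2/(2r)
 \qquad\text{for all }z.
\]
Take $z=Z_\tau(p)$ and add~\eqref{eq:subdiff} with $z'=p_\tau$. For almost
every $\tau$,
\[
 \frac12\frac{d}{d\tau}|Z_\tau(p)-p_\tau|^2\le s+\frac1r|Z_\tau(p)-p_\tau|^2 .
\]
Hence $|Z_\tau(p)-p_\tau|\le C\sqrt s$ on $[0,\ell]$. Moreover $p_\ell=y$
and $|u(p)-u(y)-\ell|\le s$. In the definition of $\psi(p)$, replace the
upper limit by $\ell+u(y)$ and split the integral at $\ell$. The semigroup
property gives $|\psi(p)-\Phi(p,y)-\psi(y)|\le C\sqrt s$. Thus
\begin{equation}\label{eq:step1}
 |\Phi(x,y)+\psi(y)-G(x,e_{xy})|\le C\sqrt{s(x,y)},
\end{equation}
where $G(x,e)=\Phi(x,x-re)+\psi(x-re)$ is $C$-Lipschitz in the unit vector
$e$.

\smallskip
\emph{Step 2: the directions at the sources.}
The function $\bar u(z)=\min_{y\in Y}(u(y)+k(z-y))$ is $1$-Lipschitz and
equals $u$ within distance $r$ of $X$. Also, $\bar u-|z|^2/(2r)$ is
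concave. Fix $0<t\le r$ and let $z_i$ be $t$ times the $i$-th coordinate
vector. Then
\[
 b_i(x):=t^2/r+2\bar u(x)-\bar u(x+z_i)-\bar u(x-z_i)\ge0 .
\]
The second difference of a $1$-Lipschitz function of one variable, with
step $t$, has integral at most $2t^2$ in absolute value over any interval.
Integrating over $[-1,1]^d$, we see that $b=\sum_ib_i$ satisfies
\begin{equation}\label{eq:b}
 \int b\,df^+\le Ct^2 .
\end{equation}
For $(x,y)\in X\times Y$ and $|z|=t$ we have
\[
 u(x+z)\le u(y)+|x+z-y|\le u(x)+s(x,y)+e_{xy}\cdot z+t^2/(4r).
\]
Let $y'\in Y$ satisfy $s(x,y')=0$. Adding this inequality for $(y,z)$ and
for $(y',-z)$, with $z=\pm z_i$, gives
$|(e_{xy}-e_{xy'})\cdot z_i|\le s(x,y)+b_i(x)$. We combine this
with~\eqref{eq:step1} and $\sqrt s\le t+s/t$. For some constant $C_0\ge1$,
\begin{equation}\label{eq:step2}
 \Phi(x,y)+\psi(y)\ge\Phi(x,y')+\psi(y')
 -\frac{C_0}{t}\bigl(s(x,y)+b(x)+t^2\bigr).
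\end{equation}

\smallskip
\emph{Step 3: a perturbation of the metric.}
Put $\theta=t/C_0\le1/2$, and let $d_\theta$ be the path distance on
$\R^d$ with weight $1+\theta\zeta$. We claim that
\begin{equation}\label{eq:metric}
 d_\theta(x,y)\ge|x-y|+\theta\Phi(x,y)-2\theta^2\qquad(x,y\in\Om).
\end{equation}
Only curves of length $|x-y|+\varepsilon\le3$ can compete with the
segment. Parametrize such a curve and the segment on $[0,1]$ with constant
speed. The squared $L^2$ distance between their velocities is
$(|x-y|+\varepsilon)^2-|x-y|^2\le4\varepsilon$, so they stay within
$2\sqrt\varepsilon$ of each other. The weighted length of the curve is
therefore at least
$|x-y|+\varepsilon+\theta(\Phi(x,y)-\varepsilon-2\sqrt\varepsilon)$.
Since $\varepsilon/2-2\theta\sqrt\varepsilon\ge-2\theta^2$, the claim
follows.

Let $w(z)=\min_{y\in Y}(u(y)+\theta\psi(y)+d_\theta(z,y))$. On $Y$ we have
$w\le u+\theta\psi$. By~\eqref{eq:step2} and~\eqref{eq:metric}, whenever
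$s(x,y')=0$,
\[
 w(x)-w(y')\ge|x-y'|+\theta\Phi(x,y')-b(x)-3t^2 .
\]
Let $\gamma$ be an optimal plan and $\mu^*$ the variation measure of its
flux. Since $s=0$ holds $\gamma$-almost everywhere, \eqref{eq:b} yields
\[
 \int w\,df\ge W+\theta\int\zeta\,d\mu^*-Ct^2 .
\]
On the other hand $|\nabla w|\le1+\theta\zeta$ almost everywhere.
Mollifying $w$, we get $\int w\,df\le\int(1+\theta\zeta)\,d|v|$ for every
admissible $v$. If $|v|(\Om)\le W+\delta$, taking the supremum over
$\zeta$ gives
\[
 \BL{|v|-\mu^*}\le C(\delta/t+t)\qquad(0<t\le r).
\]
Lemma~\ref{le:flux} with $\rho=t$ extends this bound to $\mu$. Taking the
infimum in $t$ proves the estimate, and the case $\delta=0$ gives
uniqueness.
\end{proof}

\subsection{Optimality of the exponents}

\begin{Prop}\label{pr:sharp}
\leavevmode
\begin{enumerate}[\rm(i)]
\item For every nonzero $f\in L^1(\Omega)$ there is $c>0$ such that, for
 all small $\delta$, some $\mu$ satisfies $\Lyap(\mu)\le W+\delta$ and
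 $\BL{\mu-\mu^*}\ge c\sqrt\delta$.
\item For every $\alpha\in(0,1]$, the exponent $\alpha/(1+\alpha)$ in
 Theorem~\ref{th:main}(b) and in Corollary~\ref{co:data} cannot be
 increased.
\end{enumerate}
\end{Prop}

\begin{proof}
(i) Let $\gamma$ be an optimal plan. Choose a compact set
$K\subset\Omega\times\Omega$, disjoint from the diagonal, with
$\gamma(K)>0$. Let $n(x,y)$ be the projection of the $i$-th coordinate
vector onto $(x-y)^\perp$. As $d\ge2$, we can choose $i$ with
$\int_K|n|^2d\gamma>0$.

For $(x,y)\in K$ and small $t$, replace the segment $[x,y]$ by the broken
line through $(x+y)/2+tn(x,y)$. Keep the other segments. Let $\mu_t$ be
the superposition of the length measures of these curves, so that
$\mu_0=\mu^*$. Each broken line has length $|x-y|+O(t^2)$ and barycenter
$(x+y+tn)/2$. By~\eqref{eq:dom}, $\Lyap(\mu_t)\le W+O(t^2)$, while
\[
 \BL{\mu_t-\mu^*}\ge\int z_i\,d(\mu_t-\mu^*)(z)
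 =\frac t2\int_K|x-y|\,|n|^2d\gamma+O(t^2).
\]

(ii) Fix a closed square in $\Omega$. Let $g$ consist of point masses
$m,-m,m,-m$ at its consecutive vertices. Each pair of opposite sides
carries an optimal flux for $g$. These two fluxes $v',v''$ satisfy
$\BL{|v'|-|v''|}\ge2cm$, with $c>0$ depending on the square.

For small $r$, let $f=g*j_r$, where $j_r$ is the uniform probability
density on the ball of radius $r$. Then $\omega(\rho)\le Cm\min(1,\rho/r)$.
This is at most $\rho^\alpha$ if $m$ is a small fixed multiple of
$r^\alpha$. Put $\delta=8mr$, so that $2W(f-g)\le\delta$ and $m$ is a
fixed multiple of $\delta^{\alpha/(1+\alpha)}$. One of the two fluxes, say
$v'$, satisfies $\BL{|v'|-\mu^*}\ge cm$. This proves the claim for the
corollary. For the theorem, take $\mu=|v'|*j_r$. By~\eqref{eq:dom},
$\Lyap(\mu)\le W(g)\le W(f)+\delta$, and $\BL{\mu-|v'|}\le2mr$.
\end{proof}

\section{Numerical discretization}
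\label{sec:num}

In this section $\Omega$ is a convex polytope with a conforming simplicial
mesh of maximal diameter $h$, and $f\in L^1(\Omega)$. Constants may also
depend on the shape regularity of the mesh. Let $V_h$ be the space of
continuous piecewise affine functions and $Q_h$ the cone of nonnegative
piecewise constant functions. Define $\Lyap_h$ on $Q_h$
by~\eqref{eq:lyap}, with the supremum taken over $V_h$. Minimizing
$\Lyap_h$ is a Basis Pursuit problem whose unknowns are grouped into one
vector per element.

Lemma~\ref{le:flux} holds for $\Lyap_h$ with the same proof. To each
$\mu_h\in Q_h$ with $\Lyap_h(\mu_h)<\infty$ it associates a piecewise
constant flux $v_h=\mu_h\nabla u_h$, with $u_h\in V_h$, such that
\begin{equation}\label{eq:galerkin}
 \int v_h\cdot\nabla\chi=\int f\chi\qquad\text{for all }\chi\in V_h .
\end{equation}
This flux is generally not admissible, so Theorem~\ref{th:main} does not
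apply to it directly.

\subsection{Backward Euler and finite elements}

Fix a strictly positive $\mu^0\in Q_h$ and time steps $\Delta t_k>0$. The
implicit scheme of~\cite{FCP2}, written for these spaces, asks for
$u^{k+1}\in V_h$ of zero mean and $\mu^{k+1}\in Q_h$ such that
\begin{subequations}\label{eq:scheme}
\begin{align}
 &\int\mu^{k+1}\nabla u^{k+1}\cdot\nabla\chi=\int f\chi
 \qquad\text{for all }\chi\in V_h,\label{eq:scheme-a}\\
 &\mu^{k+1}=\mu^k+\Delta t_k\,\mu^{k+1}\bigl(|\nabla u^{k+1}|-1\bigr).
 \label{eq:scheme-b}
\end{align}
\end{subequations}
We write $t_k=\Delta t_0+\dots+\Delta t_{k-1}$ and
\[
 H_0=\int\Bigl(\mu^*\log\frac{\mu^*}{\mu^0}-\mu^*+\mu^0\Bigr).
\]
By Proposition~\ref{pr:known}, $H_0$ is finite if $f\in L^p$ for some
$p>1$, and in particular if $f\in BV(\R^d)$. For $\mu^0=1$ it does not
depend on the mesh.

\begin{Theo}\label{th:fem}
\leavevmode
\begin{enumerate}[\rm(i)]
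\item If $\mu_h\in Q_h$ and $\Lyap_h(\mu_h)\le W+\delta$ with
 $\delta\ge0$, then
 \begin{equation}\label{eq:fem}
  \BL{\mu_h-\mu^*}+\BL{v_h-v^*}\le
  C\inf_{\sqrt h\le\rho\le1}\Bigl(\frac\delta\rho+\omega(\rho)\Bigr).
 \end{equation}
 If $\|f\|_{L^2}\le1$ and $\varepsilon=\max(h,\delta)\le1/2$, the
 left-hand side is also at most $C/|\log\varepsilon|$.
\item We have $0\le W-\min\Lyap_h\le C\sqrt h\,\omega(\sqrt h)$. Thus
 {\rm(i)} applies with $\delta=0$ to every minimizer of $\Lyap_h$.
\item For all time steps, \eqref{eq:scheme} has exactly one solution. It
 satisfies $\mu^k>0$ and $\Lyap_h(\mu^k)\le W+H_0/t_k$ for $k\ge1$.
\end{enumerate}
Consequently, if $f\in BV(\R^d)$ and $V=|Df|(\R^d)$, then
\begin{equation}\label{eq:total}
 \BL{\mu^k-\mu^*}+\BL{\mu^k\nabla u^k-v^*}\le
 C\Bigl(V\sqrt h+\sqrt{\frac{VH_0}{t_k}}+\frac{H_0}{t_k}\Bigr).
\end{equation}
\end{Theo}

\begin{Remark}
Take $\mu^0=1$ and the doubling rule $\Delta t_k=2^k$.
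Then~\eqref{eq:total} is $O(\sqrt h+2^{-k/2})$. The iteration error is
thus bounded by a geometric sequence that does not depend on the mesh
size, and about $\log_2(1/h)$ time steps reach the level $\sqrt h$. This
counts time steps solved exactly, and not the Newton iterations inside
them.
\end{Remark}

In part (iii), each step is a modified barrier problem of the kind
introduced by Polyak~\cite{Pol}. The decay of $\Lyap_h$ comes from the
relative entropy argument of mirror descent, which Bonifaci used for
related finite-dimensional dynamics~\cite{Bon1,Bon2}.

\begin{proof}[Proof of Theorem~\ref{th:fem}]
(i) Fix $\rho\in[\sqrt h,1]$ and use the notation of the proof of
Theorem~\ref{th:main}. Put $M=\int|v_h|\le W+\delta$. On each element $T$
write $v_h=|v_h|e_T$ with $|e_T|=1$, and let $a(x)=a(x,e_T)$ for $x\in T$.
Since $h\le\rho$, \eqref{eq:harnack} gives $\sup_Ta\le3\inf_Ta$. The nodal
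interpolant $I_h$ satisfies~\cite{Cia}
\[
 \|\chi-I_h\chi\|_{L^\infty(T)}\le h\|\nabla\chi\|_{L^\infty(T)},\qquad
 \|\nabla(\chi-I_h\chi)\|_{L^\infty(T)}\le Ch\|D^2\chi\|_{L^\infty(T)} .
\]
Together with $h\le\rho^2$, Lemmas~\ref{le:field} and~\ref{le:primitive}
give the pointwise bounds
\begin{align}
 |u_\rho-I_hu_\rho|&\le\rho^2,&
 |\nabla(u_\rho-I_hu_\rho)|&\le C\rho\sqrt a\le a/2+C\rho^2,
 \label{eq:int-u}\\
 |\psi-I_h\psi|&\le C\rho,&
 |\nabla(\psi-I_h\psi)|&\le C(\rho+a/\rho).\label{eq:int-psi}
\end{align}
Testing~\eqref{eq:galerkin} with $I_hu_\rho$ and using~\eqref{eq:int-u},
we get
\[
 \Def(v_h)=M-\int v_h\cdot\nabla u_\rho
 \le M-W+\rho\kappa(\rho)+\tfrac12\Def(v_h)+C\rho^2M .
\]
Here $\Def(v_h)\ge0$ and $\rho^2M\le\rho\kappa(\rho)+\delta$. Therefore
\begin{equation}\label{eq:defect}
 \Def(v_h)+(W-M)_+\le C\bigl(\delta+\rho\kappa(\rho)\bigr).
\end{equation}
Next test~\eqref{eq:galerkin} with $I_h\psi$. By~\eqref{eq:primitive},
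\eqref{eq:int-psi} and~\eqref{eq:defect},
\[
 \Bigl|\langle v_h,\varphi\rangle-\int\psi f\Bigr|
 \le C\Bigl(\rho M+\rho\|f\|_1+\frac{\Def(v_h)}{\rho}\Bigr)
 \le C\Bigl(\frac\delta\rho+\kappa(\rho)\Bigr).
\]
We compare this with~\eqref{eq:master} for $v^*$ and
apply~\eqref{eq:norm}. This bounds $\BL{|v_h|-\mu^*}+\BL{v_h-v^*}$ by
$C(\delta/\rho+\kappa(\rho))$. Since
$\Lyap_h(\mu_h)-M\le\delta+(W-M)_+$, estimates~\eqref{eq:flux}
and~\eqref{eq:defect} give the same bound for $\BL{\mu_h-|v_h|}$. Both
claims now follow from Lemma~\ref{le:kappa}.

\smallskip
(ii) The functional $\Lyap_h$ is lower semicontinuous and coercive, so it
has a minimizer. Let $\nu\in Q_h$ be the elementwise average of $\mu^*$.
As $v^*\in L^1$, its admissibility extends by mollification to Lipschitz
test functions. Hence
\begin{equation}\label{eq:nu}
 \int\nu=W,\qquad\int f\chi\le\int\nu|\nabla\chi|
 \quad\text{for all }\chi\in V_h .
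\end{equation}
It follows that $\Lyap_h(\nu)\le W$. For the lower bound,
apply~\eqref{eq:defect} to a minimizer, with $\delta=0$ and
$\rho=\sqrt h$, and use $\min\Lyap_h\ge M$.

\smallskip
(iii) Assume $\mu^k>0$, and write $\tau=\Delta t_k$ and
$g=|\nabla u^{k+1}|$. Equation~\eqref{eq:scheme-b} with $\mu^{k+1}\ge0$ is
equivalent to
\[
 g<1+1/\tau,\qquad\mu^{k+1}=\frac{\mu^k}{1+\tau-\tau g}.
\]
After this substitution, \eqref{eq:scheme-a} says that $u^{k+1}$ is a
critical point of
\[
 J(\chi)=\int\mu^kB(|\nabla\chi|)-\int f\chi,\qquad
 B(s)=\int_0^s\frac{\sigma\,d\sigma}{1+\tau-\tau\sigma}.
\]
The domain of $J$ consists of the $\chi\in V_h$ of zero mean with
$|\nabla\chi|<1+1/\tau$. It is bounded, convex and relatively open. On it,
$J$ is $C^1$ and strictly convex, and $J$ tends to $+\infty$ at the
boundary. Thus $J$ has exactly one critical point.

By~\eqref{eq:scheme-a}, $\int fu^{k+1}=\int\mu^{k+1}g^2$ and
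$\Lyap_h(\mu^{k+1})=\frac12\int\mu^{k+1}(g^2+1)$. Using $u^{k+1}$ as a
competitor in the definition of $\Lyap_h(\mu^k)$, we find
\[
 \Lyap_h(\mu^k)-\Lyap_h(\mu^{k+1})
 \ge\frac12\int(\mu^{k+1}-\mu^k)(g^2-1)
 =\frac\tau2\int\mu^{k+1}(g+1)(g-1)^2\ge0 .
\]
Let $H(\mu)=\int(\nu\log(\nu/\mu)-\nu+\mu)\ge0$. Jensen's inequality gives
$H(\mu^0)\le H_0$. From $\log(\mu^k/\mu^{k+1})\le\tau(1-g)$
and~\eqref{eq:nu},
\begin{align*}
 H(\mu^{k+1})-H(\mu^k)
 &\le\tau\int\nu(1-g)+\tau\int\mu^{k+1}(g-1)\\
 &\le\tau\Bigl(W-\int\mu^{k+1}(g^2-g+1)\Bigr)
 \le\tau\bigl(W-\Lyap_h(\mu^{k+1})\bigr).
\end{align*}
Summing over the steps and using the monotonicity of $\Lyap_h(\mu^k)$, we
obtain $t_k(\Lyap_h(\mu^k)-W)\le H_0$. Finally, \eqref{eq:total} follows
from~\eqref{eq:fem} with $\delta=H_0/t_k$ and $\omega(\rho)\le V\rho$.
\end{proof}

\begin{Remark}
The last computation also applies in continuous time. Let $f$ be bounded,
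and let $\mu(t)$ be a strictly positive solution of~\eqref{eq:dmk} that is
$C^1$ in time with values in the H\"older continuous functions. With
$\nu=\mu^*$ we get $\frac{d}{dt}H(\mu(t))\le W-\Lyap(\mu(t))$. Since
$\Lyap$ is nonincreasing along the solution~\cite{FDCP},
Theorem~\ref{th:main} applies with $\delta=H_0/t$ for as long as the
solution exists.
\end{Remark}

\subsection{A test case with checkerboard equilibria}

Checkerboard oscillations were observed for this pair of spaces
in~\cite{FDCP}. Theorem~\ref{th:fem} limits their effect to $O(\sqrt h)$
in the weak norm. We now show that they can have an effect of this size
even for a polynomial forcing on a uniform mesh.

Let $\Omega=\{|x_1|+|x_2|<1/2\}\subset\R^2$ and
\[
 \mu^*=\bigl(\tfrac14-(x_1+x_2)^2\bigr)\bigl(\tfrac14-(x_1-x_2)^2\bigr),
 \qquad f=-\partial_1\mu^*\quad\text{in }\Omega .
\]
The flux $(\mu^*,0)$ is admissible and has mass $\int x_1f$. It is
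therefore optimal, and $\mu^*$ is the transport density.

Let $1/(2\ell)$ be an even integer. The mesh has nodes $(i\ell,j\ell)$
with $i+j$ even. Each triangle has an apex $z$ and two further vertices
$z+\ell(\epsilon,\pm1)$, where $\epsilon\in\{1,-1\}$. We regard $\epsilon$
as a piecewise constant function. This is the usual mesh of right
isosceles triangles on a square, with $h=2\ell$.

\begin{Prop}\label{pr:checker}
There is $c>0$ such that, for all small $h$ as above, $\Lyap_h$ has a
strictly positive minimizer $\mu_h$ with $\BL{\mu_h-\mu^*}\ge c\sqrt h$.
This minimizer is a steady state of~\eqref{eq:scheme}.
\end{Prop}

\begin{proof}
We first show that $\int\epsilon\,(\partial_1\theta)^2=0$ for every
$\theta\in V_h$ vanishing on $\partial\Omega$. Extend $\theta$ by zero.
Let $\theta_i$ be the sequence, indexed by $j\in\mathbb Z$, of its values
at the nodes $(i\ell,j\ell)$, with zeros where $i+j$ is odd. Let $P$ be
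the symmetric operator $(Py)_j=(y_{j-1}+y_{j+1})/2$. Each triangle has
area $\ell^2$, so the strip $i\ell<x_1<(i+1)\ell$ contributes
\[
 |P\theta_{i+1}-\theta_i|^2-|\theta_{i+1}-P\theta_i|^2=N_i-N_{i+1},
 \qquad N_i=|\theta_i|^2-|P\theta_i|^2 .
\]
These contributions sum to zero.

Fix a nonzero $\beta\in C_c^\infty(\Omega)$ and put
\[
 \Theta(x)=\beta(x)\cos(x_2/\sqrt\ell),\qquad
 \sigma=\epsilon\,\partial_1I_h\Theta .
\]
By polarization, $\int\sigma\,\partial_1\chi=0$ for all $\chi\in V_h$
vanishing on $\partial\Omega$. For small $\ell$ the function $\sigma$
vanishes on every triangle that meets the boundary, so the identity holds
for all $\chi\in V_h$.

On a triangle with apex $z$,
\[
 \sigma=\frac{\Theta(z+\ell(\epsilon,1))+\Theta(z+\ell(\epsilon,-1))
 -2\Theta(z)}{2\ell}.
\]
We have $D^3\Theta=O(\ell^{-3/2})$ and
$\ell\Delta\Theta=-\Theta+O(\sqrt\ell)$. Both $\Theta$ and
$\partial_1\Theta$ are bounded and vary by $O(\sqrt\ell)$ on each
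triangle. Taylor's formula thus gives, uniformly in $\Omega$,
\[
 \sigma=\epsilon\,\partial_1\Theta-\tfrac12\Theta+O(\sqrt\ell).
\]
In particular $\sigma$ is bounded independently of $\ell$. Two triangles
sharing a vertical edge have opposite values of $\epsilon$, so
$\int\epsilon\,\Theta\,\partial_1\Theta=O(\sqrt\ell)$. Hence
$\int\sigma\Theta\to-\frac14\int\beta^2$ as $\ell\to0$. Since
$\operatorname{Lip}\Theta=O(\ell^{-1/2})$, we conclude that
$\BL{\sigma}\ge c_1\sqrt\ell$ for some $c_1>0$.

Let $\nu$ be the elementwise average of $\mu^*$, so that
$\BL{\nu-\mu^*}=O(h)$. Put $\mu_h=\nu+c_2\sigma$. As $\mu^*$ is bounded
below near the support of $\beta$, a small fixed $c_2>0$ makes $\mu_h$
strictly positive. Moreover $\int\mu_h\,\partial_1\chi=\int f\chi$ for all
$\chi\in V_h$. Thus $\mu_h$ is a steady state with potential $x_1$, and
$\Lyap_h(\mu_h)=\int\mu_h=W$. The competitor $\chi=x_1$ shows that
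$\Lyap_h\ge W$ on $Q_h$, so $\mu_h$ is a minimizer.
\end{proof}

\section{Conclusions}

The Lyapunov functional of the DMK model controls the distance from the
transport density, with a modulus determined by the $L^1$ continuity of
the forcing. For a forcing of bounded variation the optimal exponent is
$1/2$, and the same is true for the dependence of the density on the data.
The implicit finite element scheme inherits this stability. It needs no
restriction on the time step, and its worst-case order in space is
$h^{1/2}$.

Some questions are not settled here. We do not know whether the
logarithmic bound for $L^2$ forcing can be replaced by a power, or whether
the rate $t^{-1/2}$ in time is optimal. We have also not addressed global
existence for~\eqref{eq:dmk} or the cost of the Newton iterations.

\end{document}
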